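# A Universal Parameter-Free Learning Automaton Scheme and the Price of Non-Stationarity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Di et al. showed that their parameter-free learning automaton (LA) is $\epsilon$-optimal in every stationary environment, with a threshold that depends on the environment. This paper removes both restrictions and determines the cost of doing so. We construct an LA whose only input is $\epsilon$. In every environment, even one that reacts to the automaton, the probability that it converges to an action that is not best over the whole run is at most $\epsilon$. Consider a stationary environment with $r$ actions, and let $H$ be the sum of its inverse squared gaps. Unless the smallest gap is exponentially small, the new LA needs $O\big(H[\log(1/\epsilon)+\sqrt{r\log(r/\epsilon)}]\big)$ interactions on average. For every $r$ and every $\epsilon\le10^{-3}$, no LA with the same guarantee improves this bound by more than a constant factor. We also give an explicit formula for the cost of each individual environment with reward probabilities in $[1/4,3/4]$. Under a mild condition on $\epsilon$, the formula is tight up to a factor $\log\log r$.**

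***Index Terms*—Learning automaton, Parameter-free, Non-stationary environment, Best-arm identification.**

## I. Introduction

A learning automaton (LA) repeatedly selects one of $r$ actions, receives a reward or a penalty, and eventually commits to one action. We study two measures of its performance.

- The *accuracy* is the probability that it commits to the optimal action.
- The *convergence rate* is the expected number of interactions before it commits.

Classical schemes reach a given accuracy only after a step size has been tuned to the environment. Di et al. [1] proposed the efficient parameter-free learning automaton (EPFLA) to avoid this tuning. It converges when a separating function between the leading action and each competitor falls below a threshold $\tau$. Their main theorem states that, in each stationary environment, the accuracy exceeds $1-\epsilon$ once $\tau$ is small enough. The theorem gives no convergence rate, and non-stationary environments are left as future work. Moreover, its threshold necessarily depends on the environment (Proposition 1 below).

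The stationary problem is also known as fixed-confidence best-arm identification, and it is well understood. Garivier and Kaufmann [2] obtained the optimal rate as $\epsilon\to0$. Nearly optimal bounds at fixed $\epsilon$ appear in [3]–[5]. The gap-entropy conjecture, which gives the cost of each Gaussian environment up to constants, was recently proved in [6], [7]. The accuracy guarantees in all these works assume stationarity.

Less is known when the reward probabilities change. Allesiardo et al. [8] require the best action to stay the same during the identification, and Zierahn et al. [9] require constant gaps. Fiez et al. [10] eliminate actions by cumulative reward, but an eliminated action may be the best one by the end of the run.

The closest work is that of Abbasi-Yadkori et al. [11]. They identify the action that is best in hindsight, for arbitrary reward sequences chosen in advance and a fixed number of interactions. They discovered that this robustness makes some stationary environments harder, and they determined the fixed-budget error exponent up to logarithmic factors. They also discuss an extension to fixed confidence, but we know of no matching bounds on the expected stopping time at a given $\epsilon$.

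This paper makes the following contributions. The quantities $H$, $\Delta$ and $D$ are defined in Section II-B. We write
$$L=\log\frac1\epsilon,\qquad \Lambda=\log\frac r\epsilon+\log\log\frac e\Delta .$$

1) We construct a universal parameter-free learning automaton (UPFLA). With $\tau=\epsilon$, it is $\epsilon$-optimal in every environment, stationary or not (Theorem 1).
2) In a stationary environment, its convergence rate is $O(H\Lambda+D(\Lambda)\log\log 16r)$ (Theorem 2).
3) Every LA with the same guarantee needs $\Omega(HL+D(L))$ interactions, on average over the labelings of the actions. This holds in every stationary environment with reward probabilities in $[1/4,3/4]$, for all $\epsilon\le\min(10^{-3},1/r)$ (Theorem 3).
4) The best worst-case ratio of the convergence rate to $H$ is $\Theta\big(L+\sqrt{r\log(r/\epsilon)}\big)$, and UPFLA attains it (Theorem 4).

Section II gives the background and Section III describes UPFLA. Section IV proves its $\epsilon$-optimality and Section V bounds its convergence rate. Section VI proves the lower bounds, and Section VII concludes.

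## II. Background

Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants. Throughout, $r\ge2$ and $0<\epsilon\le1/2$.

### A. Learning automata in arbitrary environments

At iteration $t$, the environment fixes reward probabilities $c_1(t),\dots,c_r(t)\in[0,1]$. They may be any randomized function of the past. The LA draws an action $a(t)$ from a probability vector $(p_1(t),\dots,p_r(t))$ determined by the past. It receives $X(t)=1$ with probability $c_{a(t)}(t)$, and $X(t)=0$ otherwise. At a stopping time $T\ge1$ it converges to an action $\hat m$. Put
$$R_i(t)=\sum_{u\le t}c_i(u).$$

**Definition 1.** An LA is *universally $\epsilon$-optimal* if
$$\Pr\{T<\infty,\ R_{\hat m}(T)<\max_iR_i(T)\}\le\epsilon$$
in every environment, and $T<\infty$ almost surely in every stationary environment with a unique optimal action.

In a stationary environment $R_i(T)=Tc_i$, so Definition 1 implies $\epsilon$-optimality in the usual sense.

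### B. Complexity of a stationary environment

Stationary environments are assumed to have a unique optimal action. For the analysis we number the actions so that $c_1>c_2\ge\dots\ge c_r$. Let $\Delta_i=c_1-c_i$ for $i\ge2$, and let $\Delta=\Delta_1=\Delta_2$. Define
$$x_i=\Delta_i^{-2},\qquad H=\sum_{i=1}^rx_i,\qquad V=\sum_{i=1}^r i\,x_i,\qquad \Gamma(s)=\sum_{i=1}^r\min(s,x_i).$$
Informally, $\Gamma(s)$ is the time that passes before a good action can receive $s$ selections.

Let $F$ be bounded, concave and nondecreasing, with $F(0)=0$. For $A,p>0$ put
$$U_A(F)=\Big(A\int_A^\infty\frac{F(s)^2}{s^2}\,ds\Big)^{1/2},\qquad U_{A,p}(F)=\sup_{s\ge A}\sqrt{A/s}\;pF(s/p).$$
Since $F$ is nondecreasing, $U_{A,p}(F)/p$ is nonincreasing in $p$. Also
$$F(A)\le U_A(F),\qquad U_{A,p}(F)^2=Ap\sup_{\sigma\ge A/p}\frac{F(\sigma)^2}{\sigma}.\tag{1}$$
The additional cost of Definition 1 will be measured by
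$$D(A)=\frac{U_A(\Gamma)}{\Delta}+\max_{2\le j\le r}\frac{U_{A,\log j}(\Gamma)}{\Delta_j}.\tag{2}$$

### C. Standard tools

We use Hoeffding's inequality and the following facts.

- *Ville's inequality.* A nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
- *Median elimination* [12]. In a stationary environment, take a set $S$ of actions, $\gamma\in(0,1]$ and $\delta\in(0,1)$. This procedure uses $O(|S|\gamma^{-2}\log(2/\delta))$ selections. With probability at least $1-\delta$, it returns an action whose reward probability is within $\gamma$ of the largest in $S$.
- *Change of measure.* By the Cauchy–Schwarz inequality, laws $P\ll P'$ and an event $\mathcal G$ satisfy
$$P(\mathcal G)^2\le P'(\mathcal G)\,\mathbb E'\big[(dP/dP')^2\mathbf 1_{\mathcal G}\big].\tag{3}$$
For one Bernoulli observation with mean $u$ under $P$ and $v$ under $P'$, the second moment $\mathbb E'(dP/dP')^2$ is $1+(u-v)^2/(v(1-v))$. This is at most $e^{6(u-v)^2}$ for $v\in[\frac14,\frac34]$, and at most $e^{10(u-v)^2}$ for $v\in[\frac14,\frac78]$.

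### D. The threshold of EPFLA

With two actions, EPFLA selects each with probability $1/2$. It keeps reward counts $W_i$ and selection counts $Z_i$, initialized to $1$ and $2$, and estimates $\bar e_i=W_i/Z_i$. For each action it takes the tail of $\mathrm{Beta}(W_i+1,Z_i-W_i+1)$ beyond the other action's estimate. It converges when the two tails sum to less than $\tau$. The classical iterated-logarithm obstruction [13] shows that this rule has to be changed.

**Proposition 1.** *For every $\tau>0$, the supremum of the error probability of EPFLA over stationary two-action environments is at least $1/2$.*

*Proof.* The Beta law above has second moment at most $1/Z_i$ about $\bar e_i$. By Chebyshev's inequality, the two tails sum to at most $(Z_1^{-1}+Z_2^{-1})/(\bar e_1-\bar e_2)^2$.

If $c_1=c_2=1/2$, the law of the iterated logarithm shows that this bound has limit inferior zero. So EPFLA converges almost surely, and it outputs one of the actions with probability at least $1/2$. Lower the reward probability of that action slightly. Probabilities of events of bounded duration are continuous in $(c_1,c_2)$, which proves the claim. □

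## III. A Universal Parameter-Free Learning Automaton

UPFLA keeps the pairwise convergence test of [1], with a different separating function and a different exploration strategy.

### A. The separating function

For $m\ne i$ and $\lambda\in(0,1]$, estimate $R_m(t)-R_i(t)$ by
$$G^\lambda_{m,i}(t)=\sum_{u\le t}\Big[\frac{\mathbf 1\{a(u)=m\}X(u)}{p_m(u)+\lambda}+\frac{\mathbf 1\{a(u)=i\}(1-X(u))}{p_i(u)+\lambda}-1\Big].$$
Adding $\lambda$ to the denominators is the implicit exploration device analyzed by Neu [14]. Supermartingale bounds for time-varying averages are developed in [15].

**Definition 2.** For $t\ge2$, the separating function is
$$\mathrm{SF}_{m,i}(t)=r^2\min_{1\le n\le\log_2t}n(n+1)\exp\big(-2^{-n}G^{2^{-n}}_{m,i}(t)\big),$$
where $n$ ranges over the integers.

### B. Properties of the separating function

**Lemma 1.** *Let $b_a(u)=\lambda/(p_a(u)+\lambda)$. In every environment, both of the following are supermartingales starting at $1$:*
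$$\exp\big(\lambda[G^\lambda_{m,i}(t)-R_m(t)+R_i(t)]\big),\tag{4}$$
$$\exp\Big(\lambda\Big[R_m(t)-R_i(t)-G^\lambda_{m,i}(t)-2\sum_{u\le t}(b_m(u)+b_i(u))\Big]\Big).\tag{5}$$

*Proof.* Condition on the past and on the current reward probabilities, and drop the time index. The increment of $\lambda G^\lambda_{m,i}$ is $Y-\lambda$, where
$$Y=b_m\mathbf 1\{a=m\}X+b_i\mathbf 1\{a=i\}(1-X).$$
The inequality $e^b\le1/(1-b)$ gives $p_a(e^{b_a}-1)\le\lambda$. Hence $\mathbb Ee^Y\le1+\lambda(c_m+1-c_i)\le e^{\lambda(c_m+1-c_i)}$, which proves the claim for (4).

Since $p_ab_a=\lambda(1-b_a)$, we have
$$\mathbb EY\ge\lambda(c_m+1-c_i-b_m-b_i),\qquad \mathbb EY^2\le\lambda(b_m+b_i).$$
For $Y\ge0$ we have $\mathbb Ee^{-Y}\le\exp(-\mathbb EY+\mathbb EY^2/2)$. This proves the claim for (5). □

By (5), every iteration in which a good action has small probability leaves a lasting error in the estimate. The exploration strategy must therefore favor all good actions early.

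### C. Initialization and exploration strategy

*1) Screening.* The routine $\mathrm{Screen}(B,\ell)$ has a budget $B$ and a reliability level $\ell\ge1$. It is a form of exponential-gap elimination [3]. As in [5], each level receives a failure probability proportional to its cost.

Let $S_0$ contain all actions. At level $d=0,1,\dots$, put $h_d=4^d|S_d|$ and $\delta_d=e^{-\ell}h_d/(24B)$, and do the following.

1. Run median elimination on $S_d$ with $\gamma=2^{-d}/8$ and $\delta=\delta_d$. Call its output the pivot.
2. Request $\lceil32\cdot4^d\log(2/\delta_d)\rceil$ new selections of each action in $S_d$.
3. Let $S_{d+1}$ contain the actions whose sample mean in step 2 is at least that of the pivot minus $2^{-d}/2$.

Level $d$ makes at most $C_0h_d\log(2/\delta_d)$ requests, for an absolute constant $C_0\ge1$. It is started only if
$$h_d\le B\quad\text{and}\quad\sum_{d'\le d}C_0h_{d'}\log(2/\delta_{d'})\le B.\tag{6}$$
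Otherwise the routine ends.

*2) Sharing the budget.* Put $M=1+\log(1+\log r)$ and $\Lambda_k=\log(r/\epsilon)+\log(k+1)$. For $\ell=2^\nu$ with $\nu=0,1,\dots$, define
$$g_\ell=\frac17\Big[\frac1{(1+\nu)^2}+\frac M{(M+\nu)^2}\Big],\qquad f_{k,\ell}=g_\ell+\frac1{7(1+|\nu-\log_2\Lambda_k|)^2}.$$
Then $\sum_\ell f_{k,\ell}\le(\pi^2/2+2)/7<1$.

**Algorithm 1** UPFLA

Set $\tau=\epsilon$ and let $w^{(0)}$ be uniform. Epoch $k=0,1,\dots$ has $8\cdot2^k$ iterations and proceeds as follows.

1. Queue the routines $\mathrm{Screen}(f_{k,\ell}2^k,\ell)$ for $\ell=1,2,4,\dots,2^k$, to be run one after another.
2. At each iteration, toss a fair coin. If it shows heads and a request is pending, select the requested action and pass its reward to the routine. Otherwise draw the action from $w^{(k)}$.
3. After each iteration $t\ge2$, converge to $m$ if $\mathrm{SF}_{m,i}(t)<\tau$ for all $i\ne m$.
4. At the end of the epoch, discard any unfinished routines. If $n_a$ requests for action $a$ were served in this epoch, set $w_a^{(k+1)}\propto n_a+2^k/r$.

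Here $p_a(t)$ is the probability of selecting $a$ before the coin is tossed. At most $2^k$ requests are made in epoch $k$, so
$$w_a^{(k+1)}\ge\max\Big(\frac{n_a}{2^{k+1}},\frac1{2r}\Big),\qquad p_a(t)\ge\frac{w_a^{(k)}}2\ge\frac1{4r}\ \text{ in epoch }k.\tag{7}$$
In the analysis we let the sampling continue after convergence.

## IV. Proof of $\epsilon$-Optimality

Let $\mathrm{lead}(t)$ be the difference between the two largest values among $R_1(t),\dots,R_r(t)$.

**Theorem 1.** *UPFLA is universally $\epsilon$-optimal. In every environment, it converges almost surely on the event $\{\limsup_t\mathrm{lead}(t)/t>0\}$.*

*Proof.* Suppose UPFLA converges to $m$ while $R_m(T)<R_i(T)$. Then, for some $n$, the process (4) with $\lambda=2^{-n}$ exceeds $r^2n(n+1)/\epsilon$. By Ville's inequality and a union bound over $(m,i,n)$, this has probability less than $\epsilon$.

Almost surely, each of the countably many processes (5) with $\lambda=2^{-n}$ is bounded. By (7), $b_a(u)\le4r\lambda$. Hence
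$$G^\lambda_{m,i}(t)\ge R_m(t)-R_i(t)-16r\lambda t-O(1),$$
where the last term is random but does not depend on $t$. If $\mathrm{lead}(t)\ge\gamma t$ infinitely often for some $\gamma>0$, take $\lambda=2^{-n}\le\gamma/(32r)$. Along those times, all separating functions of the leading action tend to zero. Thus $T<\infty$. □

## V. Convergence Rate

The environment is stationary in this section. Four lemmas precede the upper bound.

Let $\phi(u)=u$ for $u\le1$, and $\phi(u)=1+\log(1+\log u)$ for $u\ge1$. This function is increasing and concave, and $M=\phi(r)$. Define the concave nondecreasing function
$$\tilde\Gamma(s)=\sum_{i=1}^r x_i\,\phi\big(\min(s,x_1)/x_i\big).$$

**Lemma 2.** *We have $\Gamma\le\tilde\Gamma\le2M\Gamma$, and*
$$\sup_{\sigma>0}\frac{\tilde\Gamma(\sigma)^2}\sigma\le\int_0^\infty\frac{\tilde\Gamma(s)^2}{s^2}\,ds\lesssim V.$$

*Proof.* Both functions are constant beyond $x_1$, so take $s\le x_1$. Then $s\le\Gamma(s)$. Treating $s/x\le1$, $1<s/x\le r$ and $s/x>r$ separately gives
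$$\min(s,x)\le x\phi(s/x)\le M(\min(s,x)+s/r).$$
Summing over $x=x_i$ proves the first claim.

The bound on the supremum follows from monotonicity. For the integral, let $\mu(u)=\#\{i:x_i>u\}$, so that
$$\int_0^\infty\mu(u)^2\,du=\sum_{i,j}\min(x_i,x_j)=\sum_i(2i-1)x_i\asymp V.\tag{8}$$
Since $x\phi(s/x)\le\int_0^{\min(x,s)}\phi(s/u)\,du$, every $s>0$ satisfies $\tilde\Gamma(s)/s\le\int_0^1\mu(sv)\phi(1/v)\,dv$. By Minkowski's inequality, the $L^2(ds)$ norm of the right side is at most $\|\mu\|_2\int_0^1v^{-1/2}\phi(1/v)\,dv\lesssim\sqrt V$. □

Put $K_\ell(\sigma)=C_1(\ell\,\Gamma(\sigma)+\tilde\Gamma(\sigma))$, where $C_1\ge1$ is a sufficiently large absolute constant.

**Lemma 3.** *Let $1\le\sigma\le x_a$ and $B\ge K_\ell(\sigma)$. With probability at least $1-e^{-\ell}/2$, $\mathrm{Screen}(B,\ell)$ requests action $a$ at least $\ell\sigma$ times.*

*Proof.* Let $q\ge0$ be the least integer with $16\cdot4^q\ge\sigma$. Then $4^q\le\sigma$. Sets $S_d$ that are never formed are regarded as empty.

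Call a sample mean at level $d$ accurate if its error is at most $2^{-d}/8$. By Hoeffding's inequality, each one is inaccurate with conditional probability at most $\delta_d$. Let $\mathcal G$ be the event that, at every started level, median elimination succeeds and the means of the pivot, action $1$ and action $a$ are accurate. By (6), the $h_d$ of the started levels sum to at most $B$. Hence $\Pr(\mathcal G^c)\le e^{-\ell}/6$.

On $\mathcal G$, induction on $d$ shows that action $1$ is never removed, and that the cutoff in step 3 lies in
$$\big[c_1-\tfrac34 2^{-d},\ c_1-\tfrac38 2^{-d}\big].$$
For $d<q$ we have $\Delta_a\le2^{-d}/4$, so $a$ survives level $d$. If level $q$ is started, $a$ is therefore requested at least $32\cdot4^q\ell\ge\ell\sigma$ times. It remains to check (6) up to level $q$.

Let $d_i\ge0$ be the least integer with $4^{d_i}\ge x_i$, and note that $d_1\ge q$. For $d\le q$ put $\kappa_d=\ell+\log(q-d+1)$. Define
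$$N=\sum_i\sum_{d\le\min(q,d_i)}4^d\kappa_d .$$
Each inner sum is at most a constant times its last term. This gives $N\lesssim\ell\,\Gamma(\sigma)+\tilde\Gamma(\sigma)$.

On $\mathcal G$, an action $i\ge2$ survives a level $d\ge d_i$ only if its own mean is inaccurate. Thus
$$\Pr(\mathcal G,\ i\in S_d)\le(e^{-\ell}/24)^{d-d_i}\qquad(d>d_i).$$
Since $\kappa_d$ is decreasing,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_i\sum_{d_i<d\le q}\mathbf 1\{i\in S_d\}4^d\kappa_d\Big]\le N\sum_{n\ge1}(e^{-\ell}/6)^n\le Ne^{-\ell}/5.$$
By Markov's inequality, with probability at least $1-e^{-\ell}/2$, both $\mathcal G$ and $\sum_{d\le q}h_d\kappa_d\le2N$ hold.

On this event, apply $h\log(B/h)\le h\log(1/\theta)+\theta B$ at level $d$ with $\theta=1/(4C_0(q-d+1)^2)$. Up to level $q$, every sum in (6) is then at most $O(N)+B/2$, and $h_d\le2N$. So (6) holds at each of these levels when $C_1$ is large enough. □

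For $\ell$ a power of two, define
$$\sigma_{k,\ell}=\sup\{\sigma:K_\ell(\sigma)\le g_\ell2^k\}\in(0,\infty],\qquad \beta_k=\frac{2^k}{H\Lambda_k}.$$
If $\sigma_{k,\ell}$ is finite, then continuity and concavity give
$$K_\ell(\sigma_{k,\ell})=g_\ell2^k,\qquad\sigma_{k+1,\ell}\ge2\sigma_{k,\ell}.\tag{9}$$

**Lemma 4.** *Fix an action $a$. For each $k$ there is a random power of two $\ell_k$, determined by the end of epoch $k$, such that $\Pr(\ell_k=\ell\mid\text{earlier epochs})\le2e^{-\ell/2}$ and*
$$\frac{2^k}{w_a^{(k+1)}}\lesssim\frac{4^k}{\ell_k\sigma_{k,\ell_k}}+\Delta_a^2H^2\Lambda_k\big(\beta_k^{1/2}+\beta_k^{3/2}\big).\tag{10}$$

*Proof.* Let $\sigma^*_\ell=\sup\{\sigma:K_\ell(\sigma)\le f_{k,\ell}2^k\}$, which is at least $\sigma_{k,\ell}$. Call $\ell$ good if
$$w_a^{(k+1)}\ge\ell\min(\sigma^*_\ell,x_a)/2^{k+1}.$$

If $\sigma_\ell^*<1$, then $\ell r\sigma^*_\ell\le K_\ell(\sigma_\ell^*)\le2^k$, and $\ell$ is good by (7). This covers every $\ell>2^k$.

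Otherwise $\ell\le2^k$, and Lemma 3 applies with $\sigma=\min(\sigma^*_\ell,x_a)$. All requests are served if the epoch has at least $2^k$ heads. By Hoeffding's inequality, this fails with probability at most $\exp(-\frac94 2^k)\le e^{-\ell}/2$. So each $\ell$ is good with conditional probability at least $1-e^{-\ell}$.

Let $\ell_k$ be the least power of two such that all $\ell\ge\ell_k$ are good. If $\ell_k=\ell\ge2$, then $\ell/2$ is not good. This gives the probability bound.

If $\sigma^*_{\ell_k}<x_a$, the first term of (10) suffices. Otherwise, take the least $\ell>\ell_k$ with $\sigma^*_\ell<x_a$, and put $v=\ell/\Lambda_k$. Since $\ell/2$ is good and $\sigma^*_{\ell/2}\ge x_a$,
$$\frac{2^k}{w_a^{(k+1)}}\lesssim\frac{4^k}{\ell x_a}=\Delta_a^2H^2\Lambda_k\frac{\beta_k^2}v.$$
On the other hand, $f_{k,\ell}2^k<K_\ell(x_a)\lesssim H(\ell+M)$. Also $M/\Lambda_k\lesssim\Lambda_k^{-3/4}\le v^{3/4}$. Therefore
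$$\beta_k\lesssim(v+v^{3/4})(1+|\log_2v|)^2\lesssim\max(v^{2/3},v^2).$$
Hence $1/v\lesssim\beta_k^{-3/2}+\beta_k^{-1/2}$, which gives the second term of (10). □

**Lemma 5.** *Let $\ell_k$ be as in Lemma 4, and let $p,\rho>0$. Suppose deterministic numbers $\xi_k(\ell)\ge0$ satisfy $\sum_k\xi_k(\ell)\le\ell^3\rho$ for all $\ell$, and $\xi_k(\ell)\le\ell\rho/p$ for $\ell\le p$. Then $\sum_k\xi_k(\ell_k)\lesssim\rho$, except with probability $O(e^{-p/4})$.*

*Proof.* Put $\theta=p/(4\rho)$ and $Y_k=\xi_k(\ell_k)\mathbf 1\{\ell_k\le p\}$. From $e^u\le1+ue^u$ we get
$$\mathbb E[e^{\theta Y_k}\mid\text{earlier epochs}]\le1+2\theta\sum_\ell e^{-\ell/4}\xi_k(\ell).$$
Thus $\mathbb E\exp(\theta\sum_kY_k)\le e^{C\theta\rho}$ for an absolute constant $C$. It follows that $\Pr\{\sum_kY_k>(C+1)\rho\}\le e^{-p/4}$.

The terms with $\ell_k>p$ have total expectation at most $\rho\sum_{\ell>p}2e^{-\ell/2}\ell^3\lesssim\rho e^{-p/4}$. Markov's inequality completes the proof. □

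**Theorem 2.** *In every stationary environment with a unique optimal action, UPFLA satisfies*
$$\mathbb ET\lesssim H\Lambda+\min\Big\{D(\Lambda)\log\log16r,\ \ \sqrt{\Lambda V}\,\max_{j\ge2}\frac{\log j}{\Delta_j}\Big\}.\tag{11}$$
*In particular, $\mathbb ET\lesssim H(\Lambda+\sqrt{r\Lambda})$.*

*Proof.* For $j\ge2$ put $\Gamma_j=\min\{(\log\log16j)^2\tilde\Gamma,\ M\Gamma\}$, and define
$$W=H\Lambda+\frac{U_\Lambda(\tilde\Gamma)}\Delta+\max_{j\ge2}\frac{U_{\Lambda,\log j}(\Gamma_j)}{\Delta_j}.$$
By (1) and Lemma 2, $W$ is at most a constant times the right side of (11). Since $V\le rH$ and $(\log j)/\Delta_j\le\sqrt{jx_j}\le\sqrt H$, we also have $W\lesssim H(\Lambda+\sqrt{r\Lambda})$.

Let $t$ be an integer such that $z=t/W$ exceeds a large absolute constant. We show that $\Pr\{T>t\}\lesssim z^{-2}$. Summing over $t$ then gives $\mathbb ET\lesssim W$.

Put $y=\log z$. Since $W\lesssim r^2\Lambda/\Delta^2$, we have $\log\log t\lesssim y\Lambda$. Fix $i\ge2$ and choose $\lambda=2^{-n}$ with
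$$\frac{y^2\Lambda}{\Delta_it}\le\lambda<\frac{2y^2\Lambda}{\Delta_it}.\tag{12}$$
Then $1/t\le\lambda\le2y^2/z\le1/2$, so this $n$ occurs in Definition 2.

We claim that, for each $a\in\{1,i\}$,
$$\sum_{u\le t}b_a(u)\le\Delta_it/8\quad\text{except with probability }O(z^{-2}i^{-2}).\tag{13}$$
Define $\xi_k(\ell)=\min\{2^k,\lambda4^k/(\ell\sigma_{k,\ell})\}$, which is zero if $\sigma_{k,\ell}=\infty$. We have $b_a\le\min(1,\lambda/p_a)$ and $\Delta_a\le\Delta_i$. So (7) and (10) give
$$\sum_{u\le t}b_a(u)\lesssim\sqrt t+\lambda\Delta_i^2H^2\sum_{\sqrt t<2^k\le t}\Lambda_k(\beta_k^{1/2}+\beta_k^{3/2})+\sum_k\xi_k(\ell_k).\tag{14}$$

*The first two terms.* Since $t\ge z/\Delta^2$, the first term is at most $\Delta_it/\sqrt z$. In the range of the second, $\Lambda\le\Lambda_k\lesssim y\Lambda$. Summing the geometric series bounds that term by a constant times
$$\lambda\Delta_i^2H^2y\Lambda\Big(\frac t{H\Lambda}\Big)^{3/2}\lesssim\frac{y^3\Delta_it}{\sqrt z}.$$

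*The third term.* We apply Lemma 5 with $p=8(y+\log i)$ and $\rho\asymp y^2\Delta_it/z$. Only finite values of $\sigma_{k,\ell}$ matter.

Write $U=U_\Lambda(\tilde\Gamma)$, so that $U\le\Delta_it/z$. By (9) and $1/g_\ell\lesssim\ell$, we have $2^k\lesssim\ell^2\tilde\Gamma(\sigma_{k,\ell})$. The indices $k$ with $\sigma_{k,\ell}<\Lambda$ therefore contribute $O(\ell^2\tilde\Gamma(\Lambda))=O(\ell^2U)$ to $\sum_k\xi_k(\ell)$.

For each other index, with $\sigma=\sigma_{k,\ell}$,
$$\xi_k(\ell)\lesssim\lambda\ell^3\frac{\tilde\Gamma(\sigma)^2}\sigma\le2\lambda\ell^3\int_\sigma^{2\sigma}\frac{\tilde\Gamma(s)^2}{s^2}\,ds.$$
These intervals do not overlap, by (9). Hence
$$\sum_k\xi_k(\ell)\lesssim\ell^3(U+\lambda U^2/\Lambda)\lesssim\ell^3\Delta_it/z,$$
which is the first hypothesis of Lemma 5.

Now let $\ell=2^\nu\le p$. Then
$$(1+\nu)^2\lesssim y(\log\log16i)^2,\qquad (M+\nu)^2/M\lesssim yM.$$
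The first bound gives $K_\ell/g_\ell\lesssim y\ell(\log\log16i)^2\tilde\Gamma$. The second, together with $\tilde\Gamma/g_\ell\lesssim\ell M\Gamma$, gives $K_\ell/g_\ell\lesssim y\ell M\Gamma$. Thus $2^k\lesssim y\ell\,\Gamma_i(\sigma_{k,\ell})$.

Put $Z=yU_{\Lambda,p}(\Gamma_i)$. Since $\log i\le p\lesssim y\log i$, we have $Z\lesssim y^2\Delta_it/z$. There are two cases.

- If $\sigma_{k,\ell}<\Lambda/p$, then $\xi_k(\ell)\lesssim y\ell\,\Gamma_i(\Lambda/p)\le\ell Z/p$.
- Otherwise, (1) gives $\xi_k(\ell)\lesssim(\ell/p)\lambda Z^2/\Lambda\lesssim\ell Z/p$, because $\lambda Z/\Lambda\lesssim y^4/z$.

This is the second hypothesis of Lemma 5. So the third term of (14) is $O(y^2\Delta_it/z)$, except with probability $O(e^{-p/4})=O(z^{-2}i^{-2})$. For large $z$, this proves (13).

*Convergence by time $t$.* By Markov's inequality, the process (5) for the pair $(1,i)$ is at most $rz^2$ at time $t$, except with probability $1/(rz^2)$. Together with (12) and (13), this yields
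$$\lambda G^\lambda_{1,i}(t)\ge\lambda\Delta_it/2-2y-\log r\ge y^2\Lambda/2-3y\Lambda.$$
For large $z$, the right side exceeds $\log(r^2n(n+1)/\epsilon)=O(y\Lambda)$. Hence $\mathrm{SF}_{1,i}(t)<\epsilon$. A union bound over $i$ gives $\Pr\{T>t\}\lesssim z^{-2}$. □

## VI. The Price of Non-Stationarity

Fix $\epsilon\le10^{-3}$, a universally $\epsilon$-optimal LA, and a stationary environment with all $c_i\in[\frac14,\frac34]$. Let $P$ be the law of a run in which the actions are presented under uniformly random labels. Let $\bar T$ be the mean of $T$ under $P$, which we may assume is finite. Put
$$T_0=\lceil100\bar T\rceil,\qquad\mathcal E=\{T\le T_0,\ \hat m=1\}.$$
Then $P(\mathcal E)\ge0.98$. Let $N_a(t)$ count the selections of $a$ up to time $\min(t,T)$.

We shall view the rewards as coming from independent lists, one for each action. The $n$-th selection of an action reveals the $n$-th entry of its list.

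### A. Two lemmas

The first lemma quantifies the idea of [11] that an environment can hide reward in the early iterations.

**Lemma 6.** *Let $a\ge2$. Let $\eta(1)\ge\eta(2)\ge\dots\ge0$ be deterministic, with $c_a+\eta(1)\le7/8$. Put*
$$Q=\sum_{u\le\min(T,T_0)}\eta(u)^2\mathbf 1\{a(u)=a\}.$$
*If $P(\mathcal E,\ Q\le L/100)>0.1\,\epsilon^{1/9}$, then $\sum_{u\le T_0}\eta(u)\le\Delta_aT_0$.*

*Proof.* Suppose the conclusion fails. Let $P'$ be the law when action $a$ has reward probability $c_a+\eta(u)$ at time $u$. Since $\eta$ is nonincreasing, $R_a(t)>R_1(t)$ for all $1\le t\le T_0$. Thus $P'(\mathcal E)\le\epsilon$.

By the Bernoulli bound following (3), applied at each iteration, the likelihood ratio up to time $\min(T,T_0)$ satisfies $\mathbb E'[(dP/dP')^2e^{-10Q}]\le1$. Now (3) gives
$$P(\mathcal E,\ Q\le L/100)\le\epsilon^{0.45}\le0.1\,\epsilon^{1/9},$$
a contradiction. □

For $\eta\equiv5\Delta_a/4$ the conclusion of Lemma 6 is false, so $P(Q>L/100)\ge0.88$. Hence $\mathbb EN_a(T_0)\gtrsim Lx_a$. Summing over $a$ recovers the classical bound [16]
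$$\bar T\gtrsim HL.\tag{15}$$

Fix an absolute constant $\kappa\in(0,10^{-6}]$ so small that (15) implies $\kappa HL\le100\bar T$. For $2\le j\le r$ and $s\ge1$, put
$$t_j(s)=\Big\lceil\kappa\sum_{i=1}^r\min\big(s,\ \min(x_i,x_j)\log j\big)\Big\rceil.$$
Then $t_j(s)\le T_0$ whenever $\log j\le L$.

The second lemma shows that some good action is still neglected at time $t_j(s)$. Altering only the beginning of a reward list is in the spirit of the simulator method [17].

**Lemma 7.** *Let $k=\lfloor(j-1)^{1/9}\rfloor$. There is a set $J\subseteq\{2,\dots,j\}$ of size $k$ such that, for all $s\ge1$,*
$$P\{N_a(t_j(s))\le s\text{ for some }a\in J\}>1/4.$$

*Proof.* The set $\{2,\dots,j\}$ contains $k$ disjoint blocks of $k$ consecutive indices. In one block $J$, the reward probabilities differ by at most $\Delta_j/k$. Let $\bar c$ be one of these probabilities.

Write $t=t_j(s)$, and suppose that the event $\mathcal G=\{N_a(t)>s\text{ for all }a\in J\}$ has probability at least $3/4$. Then $t\ge2$, and $\mathbb EN_a(t)\ge3s/4$ for $a\in J$.

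For $i\notin J$, put
$$n=\big\lfloor\min\big(s,\ \min(x_i,x_j)\log(k+1)/120\big)\big\rfloor.$$
Obtain $P_0$ from $P$ by giving mean $\bar c$ to the first $n$ entries of each list in $J\cup\{i\}$. Then
$$\mathbb E_0(dP/dP_0)^2\le\exp\big(12n\max(\Delta_i,\Delta_j)^2\big)\le(k+1)^{0.1}.$$

Say that a label is opened at its $(n+1)$-st selection. Condition on the labels of all actions outside $J\cup\{i\}$, and reveal the action behind each remaining label when it is opened. Under $P_0$, the likelihood of the history does not depend on how the unrevealed actions are assigned to the unopened labels. So each newly opened action is uniform among those not yet revealed.

Consequently, all of $J$ is opened before $i$ with $P_0$-probability at most $1/(k+1)$. By (3),
$$P(\mathcal G,\ N_i(t)\le n)\le(k+1)^{-0.45}<0.74.$$
Thus $\mathbb EN_i(t)\ge(n+1)/100$. Since $\log(k+1)\ge(\log j)/9$,
$$t\ge\sum_i\mathbb EN_i(t)\ge\frac1{108000}\sum_i\min\big(s,\min(x_i,x_j)\log j\big).$$
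But $t\ge2$ implies that $t$ is at most $2\kappa$ times the last sum, a contradiction. □

### B. Individual environments

**Theorem 3.** *Let $\epsilon\le\min(10^{-3},1/r)$. For every universally $\epsilon$-optimal LA and every stationary environment with all $c_i\in[\frac14,\frac34]$,*
$$\bar T\gtrsim HL+D(L).$$

*Proof.* By (15), it suffices to bound each term of (2) by $O(T_0)$.

*The second term.* Fix $j\ge2$ and $s\ge L$, and put $p=\log j\le L$. In Lemma 7 we have $|J|\le\epsilon^{-1/9}$. So some $a\in J$ satisfies
$$P(\mathcal E,\ N_a(t_j(s))\le s)\ge0.23\,\epsilon^{1/9}.$$
Lemma 6 with $\eta(u)=0.1\sqrt{L/s}\,\mathbf 1\{u\le t_j(s)\}$ gives $\sqrt{L/s}\,t_j(s)\le10\Delta_jT_0$. Moreover,
$$p\Gamma(s/p)=\sum_i\min(s,px_i)\le\frac{t_j(s)}\kappa+\sum_{i\le j}\sqrt{spx_i}.$$
Multiply by $\sqrt{L/s}/\Delta_j$. The last sum becomes $\sum_{i\le j}\sqrt{Lpx_ix_j}\le HL$. Hence $U_{L,p}(\Gamma)/\Delta_j\lesssim T_0$.

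*The first term.* Here we hide reward at many time scales at once. For $n\ge0$, put $s_n=2^nL$ and $\psi_n=2^{-n/2}\Gamma(s_n)$. Since $\Gamma(s)/s$ is nonincreasing, $\sum_n\psi_n^2\ge U_L(\Gamma)^2$.

We first limit the number of scales. Let $n^*\ge0$ be least with $s_{n^*}\ge x_1$.

- For $n\ge n^*$ we have $\psi_n^2=2^{n^*-n}\psi_{n^*}^2$.
- For $n<n^*$ we have $\psi_n^2\le r^22^{n-n^*}\psi_{n^*}^2$, because $\Gamma(s_n)\le rs_n$ and $s_{n^*}<2x_1\le H$.

So $O(\log r)$ indices carry at least a third of $\sum_n\psi_n^2$. Let $\mathcal N$ index the $\lfloor\frac19\log_2(1/\epsilon)\rfloor\ge1$ largest values $\psi_n$. Since $L\ge\log r$,
$$\Psi:=\Big(\sum_{n\in\mathcal N}\psi_n^2\Big)^{1/2}\gtrsim U_L(\Gamma).$$

Consider the random set $I=\{n\in\mathcal N:N_2(t_2(s_n))\le s_n\}$. By Lemma 7 with $j=2$, the sum $\sum_{n\in I}\psi_n^2$ has mean at least $\Psi^2/4$. It never exceeds $\Psi^2$, so it is at least $\Psi^2/8$ with probability at least $1/7$.

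The set $\mathcal N$ has at most $\epsilon^{-1/9}$ subsets. Hence some fixed $I_0\subseteq\mathcal N$ satisfies
$$\sum_{n\in I_0}\psi_n^2\ge\Psi^2/8,\qquad P(\mathcal E,\ I=I_0)\ge0.12\,\epsilon^{1/9}.$$
Define
$$\eta(u)=\sum_{n\in I_0}\frac{2^{-n/2}\psi_n}{25\Psi}\,\mathbf 1\{u\le t_2(s_n)\}.$$
This sequence is nonincreasing, and it is at most $\sqrt2/25<1/8$ by the Cauchy–Schwarz inequality. For $a=2$, on the event $I=I_0$,
$$Q\le\frac L{625\Psi^2}\sum_{n,n'\in I_0}\psi_n\psi_{n'}2^{-|n-n'|/2}\le\frac{6L}{625}<\frac L{100}.$$
Since $t_2(s_n)\gtrsim\Gamma(s_n)=2^{n/2}\psi_n$, Lemma 6 gives
$$\Delta T_0\ge\sum_u\eta(u)\gtrsim\frac1\Psi\sum_{n\in I_0}\psi_n^2\gtrsim U_L(\Gamma).\qquad\square$$

**Remark 1.** Suppose also that $\epsilon\le1/\log(e/\Delta)$. Then $\Lambda\le3L$ and $D(\Lambda)\le\sqrt3\,D(L)$. Theorems 2 and 3 then agree up to a factor $O(\log\log16r)$ in each environment. The lower bound applies even to an LA designed for that particular set of reward probabilities. Its proof uses only environments whose reward probabilities are fixed in advance.

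**Remark 2.** The factor $\log\log16r$ disappears if, in addition, $\Delta_r\le L^{-1/2}$ and $\Delta_j\gtrsim\Delta\log j$ for all $j$. In that case $\Gamma(s)=rs$ on $[0,L]$, so $\int_0^L\Gamma^2/s^2\le\int_L^\infty\Gamma^2/s^2$. Since $\Gamma(s)/s\ge\mu(s)$, (8) gives $U_L(\Gamma)^2\gtrsim LV$. By (11), the optimal convergence rate then has order
$$L\sum_i\frac1{\Delta_i^2}+\frac1\Delta\Big(L\sum_i\frac i{\Delta_i^2}\Big)^{1/2}.$$

### C. The worst case at every accuracy

Let $\mathcal C$ be the class of stationary environments with $r$ actions and $\Delta\ge e^{-r/\epsilon}$. Some lower limit on $\Delta$ is necessary here, because otherwise $\mathbb ET/H$ is unbounded even for two actions [13].

**Theorem 4.** *For all $r\ge2$ and $\epsilon\le10^{-3}$,*
$$\inf\ \sup_{\mathcal C}\ \frac{\mathbb ET}H\ \asymp\ \log\frac1\epsilon+\sqrt{r\log\frac r\epsilon},$$
*where the infimum is over universally $\epsilon$-optimal LA. UPFLA attains this order.*

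*Proof.* On $\mathcal C$ we have $\Lambda\lesssim\log(r/\epsilon)$. Since $\log r\le\sqrt{r\log r}$, Theorem 2 gives the upper bound.

For the lower bound, put $s=4\log(r/\epsilon)$ and take
$$c_1=\tfrac12,\qquad c_2=\tfrac12-(rs)^{-1/2},\qquad c_3=\dots=c_r=\tfrac12-s^{-1/2}.$$
Every labeling of this environment lies in $\mathcal C$. Here $H\le3rs$, $\Gamma(s)=rs$ and $1/\Delta=\sqrt{rs}$. By (15), it suffices to prove $\bar T\gtrsim H\sqrt{rs}$.

For $r$ below any absolute constant, this already follows from (15). If $\epsilon\le1/r$, it follows from Theorem 3, because then $s\asymp L$ and $U_L(\Gamma)\ge\sqrt{L/s}\,\Gamma(s)$.

Assume now that $r$ is large and $\epsilon>1/r$. We use an environment that reacts to the LA. Put
$$t=t_2(s),\qquad n=\lfloor s\rfloor+1\le9\log r,\qquad k=\lceil r^{1/4}\rceil,\qquad c^*=c_2+0.01.$$
By Lemma 7, the event $\mathcal G=\mathcal E\cap\{N_2(t)<n\}$ has $P(\mathcal G)\ge0.23$. For large $r$, the numbers $c^*,c_2,c_3$ are within $0.02$ of each other. So, for $n$ observations, every likelihood ratio between two of these means has second moment at most $r^{0.1}$.

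*Adding decoys.* Obtain $P^\circ$ from $P$ by choosing $k-1$ decoys uniformly from $\{3,\dots,r\}$ and giving mean $c^*$ to the first $n$ entries of their lists. We use the standard second-moment computation for sparse mixtures [18]. If $B$ and $B'$ are independent decoy sets, then
$$\mathbb E(dP^\circ/dP)^2\le\mathbb E\,r^{0.1|B\cap B'|}\le\Big(1+\frac{r^{0.1}k}{r-2}\Big)^k.$$
The right side tends to $1$ as $r\to\infty$. Hence $P^\circ(\mathcal G)\ge0.2$ for large $r$. Under $P^\circ$, let $v$ be the label of action $2$, and let $S$ consist of $v$ and the labels of the decoys.

*Choosing action 2 afterwards.* Define a reacting environment, with law $P'$, as follows.

1. It chooses the label of action $1$ uniformly, and then a uniform set $S$ of $k$ other labels. All remaining labels have mean $c_3$.
2. Each label in $S$ has mean $c^*$ until it has been selected $n$ times, and mean $c_3$ afterwards.
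3. At time $\min(t,T)$, it picks $v\in S$ with probability proportional to $\omega_v$. Here $\omega_a$ is the likelihood ratio of mean $c_2$ to mean $c^*$ on the first $\min(n,N_a(t))$ rewards of label $a$.
4. From then on, $v$ has mean $c_2$ and is called action $2$.

Compare the probabilities that $P'$ and $P^\circ$ give to a specified label of action $1$, set $S$, label $v$ and trajectory in $\mathcal G$. The factor $\omega_v$ changes the likelihood of the early rewards of $v$ from mean $c^*$ to mean $c_2$. All other rewards have the same likelihood under both laws. Under $P^\circ$, the label $v$ is uniform in $S$. Therefore
$$\frac{dP'}{dP^\circ}=\frac k{\sum_{a\in S}\omega_a}\quad\text{on }\mathcal G.$$

By optional stopping, $\mathbb E^\circ\omega_a=1$ for each decoy, and $\mathbb E^\circ\omega_v\le r^{0.1}\le k$. The Cauchy–Schwarz inequality gives
$$P^\circ(\mathcal G)^2\le P'(\mathcal G)\,\mathbb E^\circ\Big[\frac1k\sum_{a\in S}\omega_a\Big]\le2P'(\mathcal G).$$
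Thus $P'(\mathcal G)\ge0.02>\epsilon$.

On $\mathcal G$, under $P'$, label $v$ has mean $c_2+0.01$ up to time $\min(t,T)$ and mean $c_2$ afterwards. Recall that $t\le T_0$. If $0.01\,t>\Delta T_0$, then $R_v(T)>R_1(T)$, and the LA errs throughout $\mathcal G$. This contradicts Definition 1. Hence
$$T_0\ge\frac{0.01\,t}\Delta\gtrsim rs\sqrt{rs}\gtrsim H\sqrt{rs}.\qquad\square$$

### D. Discussion

An LA that has to be accurate only in stationary environments can achieve $\mathbb ET\lesssim H\log(r/\epsilon)$ on $\mathcal C$ [3], [4]. For $\epsilon\le\min(10^{-3},1/r)$, this order is optimal in the worst case [16]. In that range, Theorem 4 shows that giving up stationarity multiplies the worst-case value of $\mathbb ET/H$ by
$$\Theta\Big(1+\sqrt{\frac r{\log(1/\epsilon)}}\Big).$$
This factor is bounded exactly when $\epsilon$ is exponentially small in $r$. An analysis that lets $\epsilon\to0$ in a fixed environment cannot detect it.

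## VII. Conclusion

The $\epsilon$-optimality proved in [1] for stationary environments can be achieved in all environments, with the single threshold $\tau=\epsilon$. We determined the worst-case cost of this guarantee up to absolute constants. For individual environments, under the conditions of Remark 1, our bounds differ by at most a factor of order $\log\log r$. Removing that factor remains open, as do sharp bounds for individual environments when $\epsilon>1/r$ or when the reward probabilities approach $0$ or $1$. The constants have not been optimized, and we make no claim about performance on small benchmarks.
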